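\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Split}{\mathcal{P}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\pop}{\mathrm{pop}}
\newcommand{\clip}{\mathrm{clip}}
\DeclareMathOperator*{\opt}{opt}
\begin{document}

\title{Finite Optimal Control in Continuous-Time Markov Games with a Stack: One Exit versus Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Finite continuous-time Markov games have optimal strategies for time-bounded reachability that switch finitely often. We determine what becomes of this property when a finite table of rational rates drives a stack or a queue, the goal lies at the empty stack, and decisions can be revised at any time. If every stack symbol has a single exit, finite optimal control survives. With two exits, it fails as badly as computability permits: the sets of remaining times at which the actions of one location are optimal can be any effectively closed sets that cover the time axis, and no others. The same characterisation holds for queues with an unrestricted finite number of phases. In both classes there are single-player systems whose optimal schedulers are all discontinuous on a Cantor set of positive measure, and systems without a computable optimal scheduler.
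\end{abstract}

\section{Introduction}

\begin{figure}[t]
\centering
\begin{tabular}{l@{\qquad}l}
\hline
location & transitions\\
\hline
start & rate $1$ to the controller's choice of $(p,0)$ or $(q,0)$\\
$(p,k)$ & rate $1$ to $(q,k+1)$; rate $1$ to the controller's choice of $(x,k)$ or $(y,k)$\\
$(q,k)$ & rate $1$ to $(p,k+1)$; rate $1$ to $(x,k)$\\
$(x,k+1)$ & rate $1$ to $(x,k)$\\
$(y,k+1)$ & rate $4$ to $(y,k)$\\
$(y,0)$ & rate $1$ to $(x,0)$\\
\hline
\end{tabular}
\caption{A controlled queue with queue length $k\geq0$ and goal $(x,0)$. Transitions to a losing sink bring every total rate up to $4$. The optimal action in the start location changes infinitely often before the deadline.}
\label{fig:queue}
\end{figure}

Continuous-time Markov decision processes (CTMDPs) and games (CTMGs) describe stochastic systems whose rates are under the influence of one or two players. In the time-bounded reachability problem, one player tries to reach a goal before a deadline, and the best action generally depends on the time that remains.

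For finite systems this dependence is tame. Miller~\cite{Miller} proved that finite CTMDPs have piecewise constant optimal schedulers. Rabe and Schewe~\cite{RS} established this property, which they call \emph{finite optimal control}, for finite games. It underlies the proof by Majumdar, Salamati and Soudjani~\cite{MSS} that time-bounded reachability in finite CTMDPs is decidable under Schanuel's conjecture. For countable systems with bounded rates, optimal strategies still exist~\cite{GZ}, but the general theory guarantees only that they are measurable in time.

Rabe and Schewe note that finite control can fail for infinitely many locations. Their example is a disjoint union of small CTMDPs with infinitely many different rates, and each of its locations switches at most once. They also mention a scheduler that follows the Cantor set, as an illustration of how far measurability exceeds what one would ever want to use. These two remarks suggest a question: \emph{in an infinite system with a finite description, which switching patterns can optimality force on a single location?}

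We answer it for systems with a stack. They include controlled queues (quasi-birth-death processes), which have just one stack symbol. In discrete time these models are known as recursive MDPs and games~\cite{EY} and as one-counter MDPs~\cite{OC}. Etessami and Yannakakis~\cite{EY} showed that termination problems without a deadline are decidable when every procedure has one exit, and undecidable for multi-exit systems. Under a deadline, all values can be approximated by truncating the stack, whatever the number of exits. Nevertheless, this number turns out to govern the structure of optimal control.

\paragraph{\bf Contributions.}
Throughout, rates are rational, goal locations have an empty stack, and schedulers may revise their decisions at any time.

First, we show that single-exit games have finite optimal control (Theorem~\ref{thm:single}). One finite partition of the time interval serves all of the infinitely many locations. This covers controlled birth-death queues with finitely many exceptional levels, and queues with Poisson arrivals whose phase-type services always start in the same phase.

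Second, we characterise the families of sets that occur as the times at which the actions of a location are optimal. They are exactly the finite covers of $(0,\infty)$ by effectively closed sets (Theorem~\ref{thm:main}). Every such cover occurs in a CTMDP with two stack symbols and two exits, and also in a controlled queue with more exits. For both classes, optimality can force switching on a Cantor set of nearly full measure, it can rule out all computable schedulers, and it is undecidable whether a given action is optimal (Corollary~\ref{cor:main}).

The main obstacle to the characterisation is smoothing. Whatever is computed at stack height $k$ is integrated $k$ times before it affects the bottom of the stack, and this spreads a local effect over all larger remaining times. We overcome it with a self-replicating pulse that gains two vanishing moments for each step that it travels.

\paragraph{\bf Structure of the Paper.}
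After the preliminaries, Section~\ref{sec:single} treats single-exit games and shows that the queue of Figure~\ref{fig:queue} has no finite control. Section~\ref{sec:program} embeds differential equations into CTMDPs, and Section~\ref{sec:pulses} designs the equations that we need. Section~\ref{sec:main} proves the characterisation, and Section~\ref{sec:var} discusses changes to the model.

\section{Preliminaries}

A \emph{pushdown CTMG} has a finite set $Q$ of phases and a finite stack alphabet $\Gamma$. Its locations are the pairs $(q,w)\in L=Q\times\Gamma^*$, with the top of the stack on the left. The \emph{height} of $(q,w)$ is $|w|$. Its \emph{head} consists of $q$ and the top symbol of $w$, where the empty stack $\epsilon$ has top symbol $\bot$. For each head, the game specifies
\begin{itemize}
\item an owner, either the maximiser or the minimiser,
\item a finite non-empty set of actions, and
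\item for each action, non-negative rational rates for the possible moves. A move enters a phase and either leaves the stack unchanged, pushes one symbol, or pops the top symbol of a non-empty stack.
\end{itemize}
We write $\mathbf R(l,a,l')$ for the resulting rates. The goal region $G$ is a set of absorbing locations of height $0$. A \emph{CTMDP} is a game in which the maximiser owns all heads.

An \emph{exit} of $\gamma\in\Gamma$ is a phase that can be entered by popping $\gamma$. A game is \emph{single-exit} (\emph{two-exit}) if each symbol has at most one exit (two exits). It is a \emph{queue} if $|\Gamma|=1$.

\paragraph{\bf Schedulers and Values.}
Strategies are measurable, may randomise, and may depend on the timed history and the current time. These are the late schedulers of~\cite{RS}. We do not use the discrete locations of that paper. We write $T$ for the time bound and $s$ for the \emph{remaining} time, and $f_l(s)$ for the value of reaching $G$ from $l$ within time $s$. We also put
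\[
(Ih)(s)=\int_0^s h(u)\,du,\qquad m_k(s)=\frac{s^k}{k!},\qquad x_+=\max(x,0).
\]

Let $\Lambda>0$ bound the total rate of every action. Let $W^a$ be obtained from $\mathbf R(\cdot,a,\cdot)$ by adding self-loops that bring each total rate up to $\Lambda$. Define $(\B x)_l=\opt_a (W^ax)_l$, where $\opt$ is $\max$ or $\min$ according to the owner of $l$. We use the following standard facts, which are a special case of~\cite[Theorem~4.1 and its proof]{GZ}. The value exists, the \emph{scaled values} $g_l(s)=e^{\Lambda s}f_l(s)$ satisfy
\begin{equation}\label{eq:bellman}
g=\mathbf 1_G+I\,\B g,
\end{equation}
and a timed positional strategy is optimal if it always selects an action that attains the optimum in $\B g(s)$.

\paragraph{\bf Uniqueness.}
All our systems of integral equations have integrands with a common Lipschitz constant $\lambda$ in the supremum norm, and inputs that are uniformly bounded on every interval $[0,T]$. Picard iteration therefore converges to a solution that is uniformly bounded on $[0,T]$. This solution is unique: two solutions that differ by at most $C$ differ by at most $C(\lambda s)^n/n!$ for every $n$. By a solution we always mean such a bounded one.

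\paragraph{\bf Optimality Sets.}
The \emph{regret} and the \emph{optimality set} of an action $a$ in $l$ are
\[
\rho_{l,a}(s)=\big|(\B g(s))_l-(W^ag(s))_l\big|,\qquad O(l,a)=\{s>0\mid \rho_{l,a}(s)=0\}.
\]
The optimality sets depend neither on $T$ nor on the choice of the bound $\Lambda$. A \emph{rule} assigns an action to every location. A game has \emph{finite optimal control} if every interval $[0,T]$ can be divided into finitely many intervals, on each of which some rule has regret zero in all locations.

Optimality sets also constrain randomised and history-dependent schedulers.

\begin{lemma}\label{lem:regret}
Let $l\notin G$ be a location of a CTMDP whose actions have total rate $\Lambda$ and no self-loops. Consider a scheduler that is optimal from $l$ for the time bound $T$. Let $\pi_a(s)$ be the probability with which it selects $a$ at remaining time $s$ if no transition has occurred yet. Then $\pi_a=0$ almost everywhere on $(0,T]\setminus O(l,a)$.
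\end{lemma}

\begin{proof}
Conditioning on the first transition bounds the reachability probability by
\[
\int_0^T e^{-\Lambda(T-s)}\sum_{a,l'}\pi_a(s)\mathbf R(l,a,l')f_{l'}(s)\,ds
=f_l(T)-e^{-\Lambda T}\int_0^T\sum_a\pi_a\rho_{l,a}\,ds .
\]
For an optimal scheduler, the last integral must vanish. \qed
\end{proof}

A set $U\subseteq(0,\infty)$ is \emph{effectively open} if it is the union of a recursively enumerable family of open intervals with rational endpoints. Its complement in $(0,\infty)$ is then \emph{effectively closed}.

\section{Finite Optimal Control for Single-Exit Games}\label{sec:single}

We show that one fixed rule is optimal high up in the stack. This leaves finitely many locations with a choice, and the local arguments of~\cite{Miller,RS} can be adapted to them.

The starting point is that values far from the goal grow quickly with the remaining time. Call a continuous function $h\geq0$ \emph{$k$-steep} if $h(s)/s^k$ is non-decreasing on $(0,\infty)$. A $k$-steep function is also $k'$-steep for $0\leq k'\leq k$.

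\begin{lemma}\label{lem:steep}
If $h$ is $k$-steep, then $Ih$ is $(k+1)$-steep and $Ih(s)\leq\frac{s}{k+1}h(s)$. In every pushdown CTMG, $g_{q,w}$ is $|w|$-steep.
\end{lemma}

\begin{proof}
The first claim follows from
\[
\frac{Ih(s)}{s^{k+1}}=\int_0^1\frac{h(su)}{(su)^k}\,u^k\,du .
\]
Steepness is preserved by non-negative linear combinations, maxima, minima and locally uniform limits. A location of height $k\geq1$ is not a goal, and its successors have height at least $k-1$. At height $0$, the right-hand side of~\eqref{eq:bellman} is non-decreasing whenever the integrand is non-negative. By induction, all Picard iterates of~\eqref{eq:bellman} starting from $\mathbf 1_G$ have the claimed steepness, and so does their limit. \qed
\end{proof}

On a steep function, a power series in $I$ is thus dominated by its first term. We order the formal power series $\R[[\zeta]]$ \emph{lexicographically}: a series is positive if its lowest non-zero coefficient is. Truncation modulo $\zeta^n$ commutes with finite maxima and minima in this order. The rule that we obtain is a relative of the greedy strategies that time-abstract schedulers adopt after many steps~\cite{BFKKK,RS2}. Here the stack height takes the place of the step count.

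\begin{lemma}\label{lem:cutoff}
For every single-exit game there are a constant $C$ and a rule $D_\infty$ that depends only on heads, such that, for every $T$, $D_\infty$ has regret zero on $[0,T]$ in all locations of height at least $\max(1,CT)$.
\end{lemma}

\begin{proof}
Rescale time so that $\Lambda=1$. Let $\ex(\gamma)$ be the exit of $\gamma$, or any phase if $\gamma$ is never popped.

\emph{The rule.} For a family $K=(K_{q,\gamma})_{q\in Q,\gamma\in\Gamma}$ of formal series, put
\[
S^a_{q,\gamma}=\omega_{\pop}+\sum_{q'}\omega_{q'}K_{q',\gamma}
+\sum_{q',\gamma'}\omega_{q',\gamma'}K_{q',\gamma'}K_{\ex(\gamma'),\gamma}.
\]
The weights $\omega$ are the entries of $W^a$ at the head $(q,\gamma)$ for popping, for entering $q'$ with an unchanged stack, and for entering $q'$ while pushing $\gamma'$. They sum to $1$. Consider the equations
\[
K_{q,\gamma}=\zeta\,\opt_a S^a_{q,\gamma},
\]
a lexicographic version of the termination equations of~\cite{EY}. If two families agree modulo $\zeta^n$, their right-hand sides agree modulo $\zeta^{n+1}$. Iteration from $0$ therefore stabilises, coefficient by coefficient, at a solution $K$. Call a series \emph{substochastic} if its coefficients are non-negative with sum at most $1$. The iteration preserves this property, so all $K_{q,\gamma}$ and $S^a_{q,\gamma}$ have it.

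Let $D_\infty(q,\gamma)$ attain the optimum. For each head and action consider $\Delta=\pm(S^{D_\infty}_{q,\gamma}-S^a_{q,\gamma})$, with sign $+$ for the maximiser and $-$ for the minimiser. These finitely many series are lexicographically non-negative, and the absolute values of the coefficients of each sum to at most $2$. Choose $\eta\in(0,1]$ no larger than the lowest non-zero coefficient of any non-zero $\Delta$. Put $C=2/\eta$ and $k_0=\max(1,\lceil CT\rceil)$.

Since $I^n$ has norm $T^n/n!$ on the continuous functions on $[0,T]$, we may substitute $I$ into series with absolutely summable coefficients, and this respects products. Let $h$ be $(k_0-1)$-steep, and let the lowest term of $\Delta\neq0$ have degree $j$. Lemma~\ref{lem:steep} gives $I^nh\leq (T/k_0)\,I^jh$ on $[0,T]$ for all $n>j$. Hence
\begin{equation}\label{eq:sign}
\Delta(I)h\ \geq\ (\eta-2T/k_0)\,I^jh\ \geq\ 0\qquad\text{on }[0,T].
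\end{equation}

\emph{Verification.} Put $\hat g_l=g_l$ at height $k_0-1$, and define recursively
\[
\hat g_{q,\gamma w}=K_{q,\gamma}(I)\,\hat g_{\ex(\gamma),w}\qquad\text{for }|w|\geq k_0-1 .
\]
Every $\hat g_l$ has the form $P(I)g_{l'}$ with $P$ substochastic and $l'$ of height $k_0-1$. By Lemma~\ref{lem:steep}, it is $(k_0-1)$-steep and at most $e^T$ on $[0,T]$.

For $l=(q,\gamma w)$ of height at least $k_0$, the definition yields
\[
(W^a\hat g)_l=S^a_{q,\gamma}(I)\,\hat g_{\ex(\gamma),w}.
\]
By~\eqref{eq:sign}, $D_\infty$ attains the optimum in $(\B\hat g)_l$ throughout $[0,T]$, and therefore $\hat g_l=I(\B\hat g)_l$ there. So $\hat g$ and $g$ solve the same system at the heights $\geq k_0$, with the same inputs from height $k_0-1$. By uniqueness they agree on $[0,T]$. \qed
\end{proof}

\begin{theorem}\label{thm:single}
Every single-exit pushdown CTMG, with its goal at the empty stack, has finite optimal control. For the time bound $T$, all rules can be chosen to agree with $D_\infty$ at the heights $\geq\max(1,CT)$.
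\end{theorem}

\begin{proof}
Fix $T$, and let $\B^*$ be the operator obtained from $\B$ by allowing only $D_\infty$ at these heights. By Lemma~\ref{lem:cutoff}, $g'=\B g=\B^*g$ on $[0,T]$, as a differential equation in $\ell^\infty(L)$. Only finitely many locations have a choice in $\B^*$.

Fix $s_0\in[0,T]$ and a direction $\sigma\in\{1,-1\}$. Consider the formal equation
\[
y=g(s_0)+\sigma\int_0^\zeta\B^*y\qquad\text{for }y\in\R[[\zeta]]^L,
\]
with lexicographic optima. It has a solution, because $y$ modulo $\zeta^n$ determines the right-hand side modulo $\zeta^{n+1}$. Let $D$ be a rule that attains all the optima, and let $W^D$ be its matrix. Then $y$ is the Taylor series of $\exp(\sigma\zeta W^D)g(s_0)$. This function is entire, as $W^D$ is a bounded operator on $\ell^\infty(L)$.

In each location with a choice, the owner's advantage of $D$ over another action is an entire function of $\zeta$ with a lexicographically non-negative Taylor series. There are finitely many such functions, so they are all non-negative on some interval $[0,\delta]$ with $\delta>0$. On this interval $y'=\sigma\B^*y$ holds pointwise. Uniqueness gives $y(\zeta)=g(s_0+\sigma\zeta)$ whenever $\zeta\in[0,\delta]$ and $s_0+\sigma\zeta\in[0,T]$, and $D$ has regret zero at these times.

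Every point of $[0,T]$ thus has a neighbourhood on which two rules suffice, one for each side. Finitely many of these neighbourhoods cover $[0,T]$. \qed
\end{proof}

The theorem does not extend to two exits, even for small queues.

\begin{proposition}\label{prop:example}
In the two-exit queue of Figure~\ref{fig:queue}, for every $T>0$, every scheduler that is optimal from the start location has infinitely many switching points in that location.
\end{proposition}

\noindent{\bf Proof Idea:}
The location $(p,k)$ can profit from its choice only when the remaining time exceeds $(k+1)4^{-k}$. It is reachable from $(p,0)$ for even $k$ and from $(q,0)$ for odd $k$. At suitable times the lowest profitable level outweighs all higher ones, and its parity alternates as the deadline approaches. Appendix~\ref{app:example} contains the full proof.

\section{Programming a CTMDP}\label{sec:program}

A map between finite-dimensional real spaces is \emph{conewise linear} if each coordinate is a difference of two maxima of finitely many rational linear forms. Such maps are Lipschitz and positively homogeneous. They are closed under rational linear combinations and, because $\max(a-b,c-d)=\max(a+d,c+b)-(b+d)$, under maxima, minima and composition.

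Let $\Gamma$ be $\{\sA\}$ or $\{\sA,\sB\}$. For a stack $w$ that contains $|w|_\gamma$ copies of $\gamma$, put
\[
\alpha_w=2^{|w|_\sB}\,m_{|w|},\qquad \beta_w=2^{|w|_\sA}\,m_{|w|}.
\]
Both functions are at most $e^{2s}$. A \emph{stack system} has unknown functions $X_w:[0,\infty)\to\R^d$ for $w\in\Gamma^*$, and equations
\begin{equation}\label{eq:stack}
X_w=I\,F_{\mathrm{top}(w)}\big(\alpha_w,\beta_w,X_w,(X_{\gamma w})_{\gamma\in\Gamma},X_{\pop(w)}\big)
\end{equation}
with conewise linear maps $F_\tau$ for $\tau\in\Gamma\cup\{\bot\}$. The last argument is absent for $w=\epsilon$. The system is \emph{pop-free} if this argument is absent for all $w$.

The next lemma removes negative coefficients by passing to differences and adding a common offset. Devices of this kind are familiar from finite Markov chains, MDPs and CTMDPs~\cite{AAOW,Balaji,MSS}.

\begin{lemma}\label{lem:embed}
Given a stack system and a sufficiently large integer $\Lambda$, one can construct a pushdown CTMDP over $\Gamma$, with total rates $\Lambda$, that has phases $i^+$ and $i^-$ for $1\leq i\leq d$ such that the $i$-th coordinate of $X_w$ is $g_{i^+,w}-g_{i^-,w}$. If the system is pop-free, the CTMDP is two-exit.
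\end{lemma}

\begin{proof}
We include an absorbing sink phase of value $0$. Each action described below is completed to total rate $\Lambda$ by a move to the sink that leaves the stack unchanged.

We first produce the inputs. Take two phases $\mathsf a$ and $\mathsf b$, and let $G=\{(\mathsf a,\epsilon),(\mathsf b,\epsilon)\}$. Phase $\mathsf a$ pops $\sA$ with rate $1$ and $\sB$ with rate $2$, remaining in $\mathsf a$. Phase $\mathsf b$ pops $\sA$ with rate $2$ and $\sB$ with rate $1$, remaining in $\mathsf b$. With $E(s)=e^{\Lambda s}$, this gives $g_{\mathsf a,w}=2^{|w|_\sB}I^{|w|}E$. Add a phase $\mathsf a'$ that moves to $\mathsf a$ with rate $\Lambda$ and leaves the stack unchanged. Since $E-\Lambda IE=1$,
\[
g_{\mathsf a,w}-g_{\mathsf a',w}=2^{|w|_\sB}I^{|w|}(E-\Lambda IE)=\alpha_w .
\]
A phase $\mathsf b'$ produces $\beta_w$ in the same way.

Now fix $\tau$ and $i$, and write the $i$-th coordinate of $F_\tau$ as $\max\mathcal F^+-\max\mathcal F^-$ for finite non-empty sets $\mathcal F^\pm$ of linear forms. Replace every scalar argument by the difference of the two scaled values that are meant to represent it. All of these values belong to locations that are one move away. Add the same multiple of their sum to all forms in $\mathcal F^+$ and $\mathcal F^-$, large enough to make every coefficient non-negative. This does not change the difference of the two maxima.

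The head $(i^\pm,\tau)$ receives one action for each form in $\mathcal F^\pm$, with the coefficients of the form as its rates. These coefficients do not depend on $\Lambda$, so any $\Lambda\geq2$ that bounds their sums will do. By~\eqref{eq:bellman}, the differences $g_{i^+,w}-g_{i^-,w}$ solve~\eqref{eq:stack}, and uniqueness identifies them with $X$. In the pop-free case, only the phases $\mathsf a$ and $\mathsf b$ pop. \qed
\end{proof}

\section{Pulses That Survive Integration}\label{sec:pulses}

A \emph{cascade} consists of conewise linear maps $F$ and $H$ and a rational vector $\xi$. On a scalar input function $\mu$, its \emph{stages} $X_k$ and scalar \emph{outputs} $x_k$ are given by
\[
X_0=I\big(F(0,X_0)+\xi\mu\big),\qquad X_{k+1}=I\,F(X_k,X_{k+1}),\qquad x_k=H(X_k).
\]
Multiplying $\mu$ by a positive constant multiplies all outputs by that constant. We write $x_k^N$ for the $k$-th output on the input $m_N$. In our CTMDPs, this output will be integrated $k+1$ times before it reaches the empty stack. The aim of this section is the following statement.

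\begin{proposition}\label{prop:cascade}
From an enumeration of an effectively open set $U\subseteq(0,\infty)$, one can construct a cascade with the following property. For every choice of integers $0\leq N_k\leq2k$, the functions $I^{k+1}x_k^{N_k}$ are non-negative, and
\[
U=\bigcup_{k\geq0}\big\{s\mid I^{k+1}x_k^{N_k}(s)>0\big\}.
\]
\end{proposition}

\paragraph{\bf A Self-Replicating Pulse.}
Fix a continuously differentiable, piecewise quadratic function $Y=(Y_1,Y_2):\R\to\R^2$, with rational knots and coefficients, such that
\begin{itemize}
\item $0\leq Y_1\leq1$, $Y_1=1$ on $[-1,1]$, and $Y_1$ is positive exactly on $(-2,2)$;
\item $Y_2(s)=s$ on $[-2,2]$, and $Y_2$ vanishes outside $(-4,4)$.
\end{itemize}
For instance, take $Y_1$ even and $Y_2$ odd. On $[1,2]$, let $Y_1'$ interpolate the values $0,-2,0$ linearly at $1,\frac32,2$. On $[2,4]$, let $Y_2'$ interpolate $1,-\frac52,0$ at $2,3,4$.

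Define the splitting operator
\[
(\Split h)(s)=h(16s+12)-h(16s+4)-h(16s-4)+h(16s-12).
\]
Its iterates carry the Prouhet--Thue--Morse signs, whose cancellation property also appears in the derivatives of the Fabius function~\cite{Fabius}. What we need is that a \emph{fixed} map, with no access to the time, can perform the splitting at every scale.

The function $\varphi=(\Split Y)'$ is continuous and piecewise linear, and vanishes outside $(-1,1)$. Define $\Phi:\R^2\to\R^2$ by
\[
\Phi(u,v)=u\,\varphi(v/u)\quad\text{for }u\neq0,\qquad \Phi(0,v)=0 .
\]
Then $\Phi(\lambda u,\lambda v)=\lambda\Phi(u,v)$ for all real $\lambda$, and $|\Phi(u,v)|\leq|u|\sup|\varphi|$ in the maximum norm. To see that $\Phi$ is conewise linear, write $\varphi(s)=\sum_ia_i(s-s_i)_+$ with rational knots $s_i$ and rational vectors $a_i$. These vectors sum to zero, so
\[
\Phi(u,v)=\sum_ia_i\Big[\big(v-s_iu_+\big)_+-\big(-v-s_i(-u)_+\big)_+\Big].
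\]

\begin{lemma}\label{lem:pulse}
\begin{enumerate}
\item[(a)] For all $r\geq0$, $\Phi\circ\Split^rY=16^{-r}(\Split^{r+1}Y)'$.
\item[(b)] For $r\geq1$, the $2r$-fold integral of $\Split^rY_1$ from $-\infty$ is non-negative. It is positive exactly on an interval $(-b_r,b_r)$ with $\frac45<b_r<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We first check that $\Phi(Y(s))=\varphi(s)$. For $|s|\leq1$ we have $Y(s)=(1,s)$. For $1<|s|<2$ we have $|Y_2(s)/Y_1(s)|>1$, and for $|s|\geq2$ we have $Y_1(s)=0$. In the last two cases, both sides vanish.

If $h$ vanishes outside $(-4,4)$, then $\Split h$ vanishes outside $(-1,1)$, and at each point at most one of its four summands is non-zero. As $\Phi$ is odd, $\Phi\circ\Split h=\Split(\Phi\circ h)$. Hence $\Phi\circ\Split^rY=\Split^r\varphi$, and the claim follows from $(\Split h)'=16\,\Split(h')$.

(b) The function $\Split^rY_1$ is the convolution of $Y_1(16^r\,\cdot)$ with the $r$ signed measures
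\[
\delta_{-12a}-\delta_{-4a}-\delta_{4a}+\delta_{12a},\qquad a=16^{-1},\ldots,16^{-r}.
\]
The double integral of such a measure is a trapezoid, positive on $(-12a,12a)$ and zero elsewhere. The $2r$-fold integral of $\Split^rY_1$ is the convolution of these trapezoids with $Y_1(16^r\,\cdot)$. This proves the claim with
\[
b_r=2\cdot16^{-r}+12\sum_{i=1}^r16^{-i}=\tfrac45+\tfrac65\,16^{-r}.
\]
\qed
\end{proof}

\paragraph{\bf Scheduling the Pulses.}
Call a pair of integers $n\geq1$, $c\geq3$ \emph{admissible} if $[\frac{c-2}n,\frac{c+2}n]$ lies in one of the enumerated intervals of $U$. The admissible pairs are recursively enumerable. Their smaller intervals $[\frac{c-1/2}n,\frac{c+1/2}n]$ cover $U$: for $s\in U$, take $n$ large and $c$ nearest to $ns$.

We let a counter machine announce these pairs at prescribed steps. Simulating machines by piecewise linear maps is standard (cf.~\cite{KCG}). Appendix~\ref{app:machine} proves the version that we use.

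\begin{lemma}\label{lem:machine}
One can construct a conewise linear map $\Psi$, a vector $z_0$, and rational linear forms $t,\bar t,e,n,c$ with the following properties. The vectors $z_k=\Psi^k(z_0)$ have non-negative integer entries and, writing $t_k=t(z_k)$ and so on:
\begin{enumerate}
\item $t_k=1$ if $k\in\{0,1,3,7,15,\ldots\}$, $t_k=0$ otherwise, and $\bar t_k=1-t_k$;
\item $e_k\in\{0,1\}$, $e_k\leq t_k$, and $n_k\leq k$;
\item the pairs $(n_k,c_k)$ with $e_k=1$ are exactly the admissible pairs.
\end{enumerate}
\end{lemma}

A pulse is launched at a stage $k$ with $e_k=1$. It splits $k+1$ times and is released at stage $2k+1$. By then it can absorb exactly the $2k+2$ integrations that await it.

\begin{proof}[of Proposition~\ref{prop:cascade}]
Fix an integer $M\geq\max(36,2\sup|\varphi|)$, and put $\clip(u,b)=\max(-b,\min(u,b))$. Stage $k$ consists of five vectors $Z_k,\hat Z_k,\tilde Z_k,\Theta_k,\Xi_k$ and two scalars $u_k,v_k$. We start with $Z_0=\hat Z_0=z_0\,I\mu$ and $u_0=v_0=0$. For $k\geq0$, we put
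\begin{gather*}
Z_{k+1}=I\,\Psi(Z_k),\qquad \hat Z_{k+1}=M\,I\,\Psi(\hat Z_k),\\
\tilde Z_k=I\hat Z_k,\qquad \Theta_k=I\big((Z_k-\tilde Z_k)_+\big),\qquad \Xi_k=I\Theta_k,\\
(u_{k+1},v_{k+1})=I\Big[\Phi\big(e(\Theta_k),\,n(\Xi_k)-c(\Theta_k)\big)
+\Phi\big(\clip(u_k,\bar t(\tilde Z_k)),\,v_k\big)\Big].
\end{gather*}
The output is $x_k=\clip(u_k,t(\tilde Z_k))$. Since conewise linear maps vanish at $0$, these equations form a cascade.

\emph{The auxiliary functions.} Let $\mu=m_N$, and abbreviate $j=N+k+1$. Homogeneity and $z_k\geq0$ give
\[
Z_k=z_km_j,\qquad \tilde Z_k=z_kM^km_{j+1},\qquad \Theta_k=z_k\theta_k,\qquad \Xi_k=z_k\,I\theta_k,
\]
where $\theta_k=I\big((m_j-M^km_{j+1})_+\big)\leq m_{j+1}$.

We claim that $|u_k|\leq M^km_{j+1}$. This holds for $k=0$, and inductively
\[
|u_{k+1}|\leq\tfrac M2\,I(\theta_k+|u_k|)\leq M^{k+1}m_{j+2}.
\]
Each clipping therefore either leaves $u_k$ unchanged or replaces it by zero. We obtain $x_k=t_ku_k$ and
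\begin{equation}\label{eq:cases}
(u_{k+1},v_{k+1})=
\begin{cases}
I\,\Phi(u_k,v_k)&\text{if }t_k=0,\\
I\,\Phi(\theta_k,\,n_kI\theta_k-c_k\theta_k)&\text{if }t_k=1\text{ and }e_k=1,\\
0&\text{if }t_k=1\text{ and }e_k=0.
\end{cases}
\end{equation}
If $t_k=1$, then the next index with this property is $2k+1$. So, for every $N$, the only outputs that can be non-zero are the $x_{2k+1}$ with $e_k=1$.

\emph{The launch.} Fix $k$ with $e_k=1$, and let $N=N_{2k+1}\leq4k+2$. Note that $k\geq n_k\geq1$. The integrand of $\theta_k$ is positive exactly on $(0,\varepsilon)$, where $\varepsilon=(j+1)M^{-k}$, and
\[
n_k\varepsilon\leq k(5k+4)\,36^{-k}\leq\tfrac14 .
\]
Thus $\theta_k$ is positive and non-decreasing on $(0,\infty)$, which implies $I\theta_k(s)\leq s\theta_k(s)$. On $[\varepsilon,\infty)$ it is a constant $\kappa>0$, and there $I\theta_k(s)=\kappa(s-\delta)$ for some $\delta\in[0,\varepsilon]$.

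Put $\ell(s)=n_k(s-\delta)-c_k$. We claim that, on all of $[0,\infty)$,
\[
\Phi(\theta_k,\,n_kI\theta_k-c_k\theta_k)=\kappa\,\varphi\circ\ell .
\]
For $s\geq\varepsilon$, this is the definition of $\Phi$. For $0<s<\varepsilon$, both $\ell(s)$ and $n_kI\theta_k(s)/\theta_k(s)-c_k$ are at most $\frac14-3$, so both sides vanish. They also vanish at $s=0$. Since $\ell(0)<-1$, integration yields
\[
(u_{k+1},v_{k+1})=\frac{\kappa}{n_k}\,(\Split Y)\circ\ell .
\]

\emph{The release.} By~\eqref{eq:cases} and Lemma~\ref{lem:pulse}(a), $(u_{k+r},v_{k+r})$ is a positive multiple of $(\Split^rY)\circ\ell$ for $1\leq r\leq k+1$. Hence $x_{2k+1}$ is a positive multiple of $(\Split^{k+1}Y_1)\circ\ell$. By Lemma~\ref{lem:pulse}(b), $I^{2k+2}x_{2k+1}$ is non-negative, and it is positive exactly where $|\ell(s)|<b_{k+1}$.

As $0\leq n_k\delta\leq\frac14$, this interval contains all $s$ with $|n_ks-c_k|\leq\frac12$, and all of its points satisfy $|n_ks-c_k|\leq2$. It therefore lies in $U$. Every admissible pair is announced, so these intervals together cover $U$. \qed
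\end{proof}

\section{Optimality Sets}\label{sec:main}

We can now determine which switching patterns occur.

\begin{theorem}\label{thm:main}
For sets $O_1,\ldots,O_\nu\subseteq(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item They are effectively closed and cover $(0,\infty)$.
\item They are the optimality sets of the actions of a location in a pushdown CTMG.
\item They are the optimality sets of the actions of a location in a two-exit pushdown CTMDP with two stack symbols.
\item They are the optimality sets of the actions of a location in a CTMDP that is a queue.
\end{enumerate}
The CTMDPs in 3 and 4 can be computed from enumerations of the complements of the $O_i$, and the location can be chosen to satisfy the assumptions of Lemma~\ref{lem:regret}.
\end{theorem}

\begin{proof}
Clearly each of 3 and 4 implies 2.

Assume 2. The sets cover $(0,\infty)$ because there are finitely many actions. On $[0,T]$, the $n$-th Picard iterate of~\eqref{eq:bellman} is within $e^{\Lambda T}(\Lambda T)^n/n!$ of $g$. Each of its coordinates is built from constants by finitely many rational linear combinations, maxima, minima and integrations. Hence $g_l$ and $\rho_{l,a}$ are computable real functions, uniformly in the game. The set on which such a function is positive is effectively open, again uniformly~\cite{Weihrauch}. This proves 1.

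Assume 1. We first show that every effectively open set $U$ is the positivity set of a non-negative coordinate $y_\epsilon$ of a stack system. We do this once for $\Gamma=\{\sA\}$, and once with a pop-free system over $\{\sA,\sB\}$. Let $(F,H,\xi)$ be the cascade of Proposition~\ref{prop:cascade}. Both systems have vector unknowns $X_w$ and scalar unknowns $y_w$, with
\[
y_w=I\big(H(X_w)+y_{\sA w}\big).
\]
The $y_w$ are uniformly bounded on bounded intervals, so $I^ny_{\sA^n}$ tends to zero and
\begin{equation}\label{eq:echo}
y_\epsilon=\sum_{k\geq0}I^{k+1}H(X_{\sA^k}).
\end{equation}

\emph{One stack symbol.} We run the cascade up the stack:
\[
X_\epsilon=I\big(F(0,X_\epsilon)+\xi\alpha_\epsilon\big),\qquad
X_w=I\,F(X_{\pop(w)},X_w)\quad\text{for }w\neq\epsilon .
\]
Since $\alpha_\epsilon=m_0$, we have $H(X_{\sA^k})=x_k^0$.

\emph{A pop-free system.} Here we run a separate copy of the cascade down the stack for each $k$. Put $\chi(\alpha,\beta)=\big(\min(2\alpha-\beta,\,2\beta-\alpha)\big)_+$ and
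\[
X_w=I\big(F(X_{\sB w},X_w)+\xi\,\chi(\alpha_w,\beta_w)\big).
\]
For $w=\sB^j\sA^k$, we have $\alpha_w=2^jm_{j+k}$ and $\beta_w=2^km_{j+k}$. So $\chi(\alpha_w,\beta_w)$ is $2^km_{2k}$ if $j=k$, and zero otherwise. For fixed $k$, the equations with $j>k$ form a closed system without input, whose solution is zero. It follows that $X_{\sB^{k-i}\sA^k}$, for $0\leq i\leq k$, is stage $i$ of the cascade on the input $2^km_{2k}$. In particular, $H(X_{\sA^k})=2^kx_k^{2k}$.

In both cases, \eqref{eq:echo} and Proposition~\ref{prop:cascade} show that $y_\epsilon\geq0$, and that $y_\epsilon$ is positive exactly on $U$.

\emph{The decision.} Put the systems for the sets $(0,\infty)\setminus O_i$ side by side, and apply Lemma~\ref{lem:embed} with $\Lambda\geq2\nu$. We obtain a queue in the first case and a two-exit CTMDP in the second. It has locations $l_i^\pm$ of height $0$ such that $y^i=g_{l_i^+}-g_{l_i^-}$ is non-negative and has the zero set $O_i$ in $(0,\infty)$.

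Add a new phase, absorbing at positive heights, and let $l_0$ be its location of height $0$. Action $i\in\{1,\ldots,\nu\}$ of $l_0$ has rate $2$ to $l_i^-$, rate $1$ to each of $l_j^+$ and $l_j^-$ for $j\neq i$, and rate $\Lambda-2\nu$ to the sink. No transition enters $l_0$, so the other values are unchanged, and
\[
(W^ig)_{l_0}=\sum_{j=1}^\nu\big(g_{l_j^+}+g_{l_j^-}\big)-y^i .
\]
The $O_i$ cover $(0,\infty)$, so $\min_iy^i=0$ there. The regret of action $i$ is therefore $y^i$, and $O(l_0,i)=O_i$. \qed
\end{proof}

For the consequences, we fix the time bound $1$ and consider an initial location with two actions. As in Lemma~\ref{lem:regret}, $\pi_1(s)$ is the probability that a scheduler selects the first action at remaining time $s$, before any transition has occurred.

\begin{corollary}\label{cor:main}
Each of the following holds both for two-exit pushdown CTMDPs and for CTMDPs that are queues.
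\begin{enumerate}
\item[(a)] For every $\varepsilon>0$, there are a CTMDP and a Cantor set $\mathcal C\subseteq(0,1)$ of measure at least $1-\varepsilon$ such that, for every optimal scheduler, $\pi_1$ is discontinuous at all points of $\mathcal C$. For $\varepsilon<1$, $\pi_1$ is thus not Riemann integrable.
\item[(b)] There is a CTMDP such that $s\mapsto\int_0^s\pi_1$ is not computable for any optimal scheduler.
\item[(c)] Deciding whether $1\in O(l,a)$ is $\Pi^0_1$-complete. It is also undecidable whether some optimal scheduler has finitely many switching points in the initial location.
\end{enumerate}
\end{corollary}

\begin{proof}
Given disjoint effectively open sets $U_1$ and $U_2$, apply Theorem~\ref{thm:main} to $O_1=(0,\infty)\setminus U_2$ and $O_2=(0,\infty)\setminus U_1$. By Lemma~\ref{lem:regret}, every optimal scheduler has $\pi_1=1$ almost everywhere on $U_1\cap(0,1]$, and $\pi_1=0$ almost everywhere on $U_2\cap(0,1]$.

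(a) Construct $\mathcal C$ from a closed rational interval in $(0,1)$ by removing, in each round, a short open middle interval from every remaining interval. Choose the lengths as a computable sequence of rationals that leaves measure at least $1-\varepsilon$. Let $U_1$ and $U_2$ collect the intervals removed in the odd and even rounds, respectively. Every neighbourhood of a point of $\mathcal C$ contains intervals of both kinds.

(b) Take disjoint recursively enumerable sets $A_1,A_2\subseteq\mathbb N$ that no recursive set separates, and put $U_i=\bigcup_{n\in A_i}(2^{-n-1},2^{-n})$. The mean of $\pi_1$ on the $n$-th interval is $1$ for $n\in A_1$ and $0$ for $n\in A_2$. If we could compute a rational within $\frac14$ of this mean, comparing it with $\frac12$ would separate the two sets.

(c) Membership in $\Pi^0_1$ follows from the uniform computability of the regret. For hardness, let $U_1=\emptyset$, and enumerate $(0,2)$ into $U_2$ once a given Turing machine halts. Then $1\in O_1$ if and only if the machine does not halt. For the second claim, start enumerating the sets from (a) once the machine halts. If it never halts, both actions are always optimal, and no switch is needed in the initial location. Otherwise (a) applies. \qed
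\end{proof}

\section{Variations}\label{sec:var}

\paragraph{Minimisation.}
Theorem~\ref{thm:main} also holds when the single player minimises. In Lemma~\ref{lem:embed}, write each coordinate as a difference of two minima. In the actions of $l_0$, exchange $l_i^+$ and $l_i^-$.

\paragraph{Level-Dependent Rates.}
Suppose that each level of a queue may use any one of finitely many rate tables, in an arbitrary order. Then \emph{every} finite cover of $(0,\infty)$ by relatively closed sets occurs. Indeed, for an arbitrary open set $U$, we can list the admissible pairs without a machine and move $(n_k,c_k)$ from one to the next in unit steps. In Lemma~\ref{lem:machine}, we then replace $\Psi$ by maps $\Psi_k$ from a finite family, which set the flags and change each counter by at most one. Proposition~\ref{prop:cascade}, Lemma~\ref{lem:embed} and the one-symbol construction apply level by level. Since regrets are continuous, the closed covers are thus exactly the families of optimality sets in countable CTMDPs with bounded rates and finite action sets.

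\paragraph{Goals at Every Height.}
Theorem~\ref{thm:single} needs a restriction on the position of the goal. Take the single-exit queue formed by the phases $\mathsf a$ and $\mathsf a'$ and the sink of Lemma~\ref{lem:embed}, and add a phase that is a goal at every height. With a few more phases that do not change the stack, each of the functions $1=E-\Lambda IE$, $s=I1$ and $m_k$ is a difference of scaled values at height $k$. Add a phase with two actions, such that the advantage of the first at height $k$ is $1-s-m_k(s)$. For $k\geq1$, these functions change sign at pairwise different points of $(0,1)$. No finite partition serves all heights.

\paragraph{Two Exits and One Symbol.}
Theorem~\ref{thm:main} uses either two exits and two symbols, or many exits and one symbol. Queues with two exits can lack finite control by Proposition~\ref{prop:example}. We do not know whether they realise all effectively closed covers.

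\appendix
\section*{\Large Appendix}

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

Take $\Lambda=4$ and $E(s)=e^{4s}$, and write $x_k,y_k,p_k,q_k$ for the scaled values at queue length $k$. Equation~\eqref{eq:bellman} gives $x_k=I^kE$, $y_k=4^kI^{k+1}E$, and
\[
p_k-q_k=I\big((y_k-x_k)_+-(p_{k+1}-q_{k+1})\big).
\]
The advantage of choosing $(p,0)$ in the start location is therefore
\[
p_0-q_0=\sum_{k\geq0}(-1)^kh_k,\qquad\text{where }h_k=I^{k+1}\big((y_k-x_k)_+\big).
\]
The numbers $\tau_k=(k+1)4^{-k}$ decrease to zero. We evaluate the sum at $3\tau_n$, with $n\geq3$ so large that $E\leq\frac32$ on $[0,3\tau_n]$.

\emph{Terms with $k<n$.} Lemma~\ref{lem:steep} gives $y_k(s)\leq(s/\tau_k)x_k(s)$, so $h_k$ vanishes on $[0,\tau_k]$. As $3\tau_n\leq\tau_{n-1}$, these terms are zero.

\emph{The term $k=n$.} On $[2\tau_n,3\tau_n]$, we have
\[
y_n(s)-x_n(s)\geq\big(s/\tau_n-\tfrac32\big)m_n(s)\geq\tfrac12m_n(\tau_n).
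\]
Hence $h_n(3\tau_n)\geq\frac12m_n(\tau_n)m_{n+1}(\tau_n)\geq\frac12m_{2n+1}(\tau_n)$.

\emph{Terms with $k>n$.} Here $h_k(3\tau_n)\leq\frac32\,4^km_{2k+2}(3\tau_n)$, and each of these bounds is at most half of the previous one. Their sum is at most
\[
3\cdot4^{n+1}m_{2n+4}(3\tau_n)\leq972\cdot36^n\,\tau_n^3\;m_{2n+1}(\tau_n).
\]

Since $36^n\tau_n^3=(n+1)^3(36/64)^n$ tends to zero, the advantage at $3\tau_n$ has sign $(-1)^n$ for all large $n$. By continuity, it keeps this sign on an interval around $3\tau_n$. Lemma~\ref{lem:regret} completes the proof. \qed

\section{Proof of Lemma~\ref{lem:machine}}\label{app:machine}

We use deterministic machines with finitely many control states and finitely many counters, all initially zero. In each step, a machine observes its control state and which counters are zero. It then changes its state and adds $-1$, $0$ or $1$ to each counter, never making a counter negative.

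Our machine has two components that run in parallel. The first is a clock, whose control state shows the flag $t$ at the steps $0,1,3,7,\ldots$, that is, at the beginning of epochs of lengths $1,2,4,\ldots$ It has two counters. The first epoch is hard-wired and sets one counter to $1$. At the beginning of an epoch of length $2i$, one counter holds $i$ and the other is zero. The clock decrements the former in the first, third, fifth, \ldots\ step of the epoch, and increments the latter in every step. It sees the former at zero after $2i-1$ steps, and enters a flagged state in the next step. The two counters then exchange roles.

The second component enumerates the admissible pairs, which a counter machine can do~\cite{Minsky}. Whenever it finds a pair, it copies it to two counters $n$ and $c$, and waits until the clock next enters a flagged state. It shows the flag $e$ for that one step and then resumes. The machine runs forever, even if there are no admissible pairs. As $n$ starts at zero, $n_k\leq k$.

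Encode a configuration by the vector $z$ that consists of the indicator vector of the control state and the values of the counters. Then $t,\bar t,e,n,c$ are linear forms in $z$. So is the sum $o$ of the state coordinates, which equals $1$ on all configurations. For a counter with value $x$, the indicators of $x=0$ and of $x>0$ are $(o-x)_+$ and $\min(o,x)$. The indicator of a complete observation is the minimum of one state coordinate and one such indicator for each counter. Finally, the next configuration is a linear function of $z$ and of the indicators of the finitely many observations. This defines the conewise linear map $\Psi$. \qed

\end{document}
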